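\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lz}{\mathsf{L}_{z}}
\newcommand{\Rz}{\mathsf{R}_{z}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Tz}{\mathcal{T}(z)}
\newcommand{\Dom}{\bigtriangledown_{Q}(\mathcal{M})}
\newcommand{\KL}[2]{\mathsf{D}(#1\|#2)}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Type-II Relative Entropy Regularization of Empirical Risk
Minimization: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical risk minimization (ERM) is studied when the regularizer is the
relative entropy of a reference measure with respect to the optimization
measure (Type-II ERM-RER). The main theorem of Daunas, Esnaola, Perlaza, and
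Poor gives the solution as a reweighting of the reference measure by the
reciprocal of a shifted empirical risk. As printed, that theorem is false, as
an example with three models shows. Its conclusion is proved here to hold if
and only if the shifted risk is also nonnegative outside the support of the
reference measure. The proof integrates one algebraic identity, from which
optimality, uniqueness, and the necessity of the missing condition are read
off. It needs no variational calculus, duality theorem, or decomposition of
measures. Finally, the same identity describes all solutions for every
regularization factor.
\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{mpirical} risk minimization (ERM) selects models by their
average loss on a training dataset. To limit overfitting, the selection can be
randomized, with a penalty on the discrepancy between the distribution $P$ of
the model and a reference measure $Q$. When the penalty is a relative entropy,
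the problem is known as ERM with relative entropy regularization (ERM-RER).
The Type-I problem uses $\KL{P}{Q}$ and is solved by a Gibbs measure
\cite{Perlaza}. The Type-II problem uses $\KL{Q}{P}$, and thus allows $P$ to
charge sets to which $Q$ gives no mass.

\subsection{Motivation}
The main result of Daunas, Esnaola, Perlaza, and Poor
\cite[Theorem~1]{Daunas} states that the Type-II solution never uses this
freedom. Under a normalization hypothesis, the solution is claimed to be
unique and to have a density with respect to $Q$ that is inversely
proportional to a shifted empirical risk. The argument takes three appendices.
It solves an ancillary problem over the measures equivalent to $Q$, using a
differentiability lemma, the Gateaux differential of a Lagrangian, and strict
convexity. It then splits a general measure into two parts in order to reduce
the full problem to the ancillary one. This reduction is incorrect.

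Other treatments fall into three groups. In the first, general
$f$-divergences are considered, but $P \ll Q$ is imposed
\cite{DaunasF,Westerhout}, so only the ancillary problem is covered. In the
second, the set of models is finite and Lagrange multipliers are used
\cite{Filippi,Zhao}. In that setting, when $Q$ has full support, the
optimality gap is known to be a Bregman divergence \cite{Zhao,Quadratic}. In
the third, measures with a singular part are admitted on infinite spaces,
either through the theory of convex conjugates \cite{Agrawal,Terjek} or, for a
mean-constrained problem on an interval, through an explicit optimizer
\cite{Honda,Garivier}. It is known that optimizers of such problems can leave
the support of the reference measure \cite{Filippi,Grendar,GXChen}, although
the conflict with \cite{Daunas} does not appear to have been recorded.

\subsection{Contributions}
This paper gives a short proof of \cite[Theorem~1]{Daunas} in every instance
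in which that statement is true, and disproves it in all the others. The
simplification comes from taking densities with respect to the competing
measure $P$, rather than $Q$, and keeping an exact remainder. Since $Q \ll P$
holds on the whole optimization domain, one computation covers all
competitors, and the remainder settles both optimality and uniqueness.

The ingredients are classical. Checking a candidate directly against each
competitor is the approach of \cite{Garivier}, which is the closest in method.
The sign of the remainder is the Fenchel--Young inequality for $x\log x$, which
underlies the variational bound on relative entropy in \cite{Nguyen}. On a
finite set with a fully supported reference, the remainder equals the gap in
\cite{Zhao,Quadratic}. The contributions are the arrangement of these
ingredients into a one-step proof, and the exact range of validity of the
theorem.

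Section~\ref{SecERM} fixes the notation. Section~\ref{SecSolution} contains
the corrected theorem and its entire proof. Section~\ref{SecNorm}, on which
that proof does not depend, removes the normalization hypothesis.
Section~\ref{SecFinal} draws conclusions, and Appendix~\ref{AppExamples}
contains the counterexample.

\section{Empirical Risk Minimization}\label{SecERM}
Consider a set of models $\M \subseteq \mathbb{R}^d$ with its Borel
$\sigma$-field, a set of patterns $\mathcal{X}$, and a set of labels
$\mathcal{Y}$. A predictor $f:\M\times\mathcal{X}\to\mathcal{Y}$, a loss
$\ell:\mathcal{Y}\times\mathcal{Y}\to[0,\infty)$, and a dataset
$z=((x_1,y_1),\ldots,(x_n,y_n))$ determine the empirical risk and its
expectation under a probability measure $P$ on $\M$:
\begin{equation}
\Lz(\theta) \triangleq \frac1n\sum_{i=1}^n \ell(f(\theta,x_i),y_i),
\qquad
\Rz(P) \triangleq \int \Lz \,\dd P .
\end{equation}
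The function $\Lz:\M\to[0,\infty)$ is assumed to be measurable. Its set of
minimizers, which may be empty, is denoted by $\Tz$. Logarithms are natural,
$0\log 0=0$, and $\delta_\theta$ is the unit mass at $\theta$.

\subsection{The Type-II ERM-RER Problem}
Fix a probability measure $Q$ on $\M$ and a regularization factor
$\lambda>0$. Let $\Dom$ be the set of probability measures $P$ on $\M$ with
$Q\ll P$. For such a measure, $\KL{Q}{P}\triangleq\int q\log q\,\dd P$, where
$q=\frac{\dd Q}{\dd P}$. The Type-II ERM-RER problem is
\begin{equation}\label{EqProblem}
\min_{P\in\Dom} \J(P),
\qquad\text{with}\quad
\J(P)\triangleq \Rz(P)+\lambda\KL{Q}{P}.
\end{equation}
Throughout, $\J$ is assumed to be finite for at least one measure in $\Dom$,
since otherwise all measures tie. This adds nothing to the assumptions of
\cite{Daunas}, where $\Rz$ is real-valued by definition and therefore
$\J(Q)=\Rz(Q)<\infty$.

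\section{The Solution to the Type-II ERM-RER Problem}\label{SecSolution}
The following theorem is the corrected form of \cite[Theorem~1]{Daunas}.

\begin{theorem}\label{ThMain}
Let $\beta$ be a real number such that
\begin{equation}\label{EqHyp}
\beta+\Lz(\theta)>0 \ \text{ for all } \theta\in\supp Q,
\qquad\text{and}\qquad
\int\frac{\lambda}{\beta+\Lz}\,\dd Q=1 .
\end{equation}
Let $\bar P\ll Q$ be the probability measure given by
\begin{equation}\label{EqDensity}
\frac{\dd\bar P}{\dd Q}(\theta)=\frac{\lambda}{\beta+\Lz(\theta)},
\qquad \theta\in\supp Q .
\end{equation}
If
\begin{equation}\label{EqCond}
\beta+\Lz(\theta)\geq 0 \ \text{ for all } \theta\in\M\setminus\supp Q,
\end{equation}
then $\bar P$ is the unique solution to \eqref{EqProblem}. Otherwise, $\bar P$
is not a solution.
\end{theorem}

In \cite{Daunas}, $\bar P$ is claimed to be the unique solution under
\eqref{EqHyp} alone. Example~1 in Appendix~\ref{AppExamples} satisfies
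\eqref{EqHyp} and violates \eqref{EqCond}, so that claim is false.

The proof of Theorem~\ref{ThMain} rests on one identity, which involves the
function
\begin{equation}
\varphi(r)\triangleq r\log r-r+1,\qquad r\geq0 .
\end{equation}
Note that $\varphi(0)=1$ and $\varphi(1)=0$. For all other $r$, the inequality
$\log x<x-1$ at $x=1/r\neq1$ gives $\varphi(r)>0$.

\begin{lemma}\label{LemIdentity}
Let $\beta$ be a real number such that $w\triangleq\beta+\Lz$ is positive
$Q$-almost surely and $1/w$ is $Q$-integrable. Let $P_\beta$ be the finite
measure with density $\lambda/w$ with respect to $Q$. Then,
$c(\beta)\triangleq\lambda-\beta+\lambda\int\log(w/\lambda)\,\dd Q$ is finite,
and for all $P\in\Dom$,
\begin{equation}\label{EqIdentity}
\J(P)=c(\beta)+\int w\,\varphi\Big(\frac{\dd P_\beta}{\dd P}\Big)\,\dd P .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $q=\frac{\dd Q}{\dd P}$ to vanish on the $Q$-null set $\{w\leq0\}$. Let
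$r=\lambda q/w$ on $\{w>0\}$ and $r=0$ elsewhere, so that
$r=\frac{\dd P_\beta}{\dd P}$. At every point of $\M$,
\begin{equation}\label{EqPointwise}
w+\lambda q\log q=\lambda q+\lambda q\log\frac{w}{\lambda}+w\,\varphi(r),
\end{equation}
where terms with a factor $q$ are zero if $q=0$. Indeed, if $q=0$, both sides
equal $w$. If $q>0$, substitute $wr=\lambda q$ and
$\log r=\log q-\log(w/\lambda)$ into $w\varphi(r)$.

Integrating \eqref{EqPointwise} with respect to $P$ and subtracting $\beta$
yields \eqref{EqIdentity}. Termwise integration is valid in $(-\infty,\infty]$
because every term has a $P$-integrable lower bound: $w\geq\beta$, $q\geq0$,
$q\log q\geq-1$, $q\log(w/\lambda)\geq-r$, and
$w\varphi(r)\geq\min\{\beta,0\}$. Choosing $P$ with $\J(P)<\infty$ then shows
that $c(\beta)$ is finite.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{ThMain}]
By \eqref{EqHyp}, Lemma~\ref{LemIdentity} applies with $P_\beta=\bar P$, and
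$\bar P\in\Dom$ because its density is positive. Taking $P=\bar P$ in
\eqref{EqIdentity} gives $\J(\bar P)=c(\beta)$. Hence, for all $P\in\Dom$,
\begin{equation}\label{EqGap}
\J(P)-\J(\bar P)=\int w\,\varphi\Big(\frac{\dd\bar P}{\dd P}\Big)\,\dd P .
\end{equation}

If \eqref{EqCond} holds, then $w\geq0$ on $\M$, so \eqref{EqGap} is
nonnegative. If it is zero, then $\frac{\dd\bar P}{\dd P}=1$ holds $P$-almost
surely on $\{w>0\}$, so $P$ and $\bar P$ have the same restriction to this
set. That restriction has mass one, and thus $P=\bar P$.

If \eqref{EqCond} fails, pick $\theta\notin\supp Q$ with $w(\theta)<0$, and
let $P=(1-\epsilon)\bar P+\epsilon\delta_\theta\in\Dom$, with
$\epsilon\in(0,1)$. Then, $\frac{\dd\bar P}{\dd P}$ equals $0$ at $\theta$ and
$1/(1-\epsilon)$ elsewhere. Since $\int w\,\dd\bar P=\lambda$, the right-hand
side of \eqref{EqGap} is
\begin{equation}
\epsilon\,w(\theta)-\lambda\big(\epsilon+\log(1-\epsilon)\big)
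=\epsilon\,w(\theta)+O(\epsilon^2),
\end{equation}
which is negative for small $\epsilon$.
\end{IEEEproof}

An integral with respect to $Q$ does not see the singular part of $P$, which
must then be split off and treated separately. In \eqref{EqGap}, that part is
simply carried by the set where $\frac{\dd\bar P}{\dd P}=0$, and it costs
$w\varphi(0)=w$ per unit of mass. Condition \eqref{EqCond} says that this cost
is never negative.

The argument in \cite[Appendix~C]{Daunas} breaks at this splitting. There, $P$
is compared with its conditional measure $P_1$ on $\supp Q$ through the bound
$\J(P)\geq\alpha\Rz(P_1)+\lambda\KL{Q}{P_1}$, with $\alpha=P(\supp Q)$. Because
of the factor $\alpha$, this does not imply $\J(P)\geq\J(P_1)$, and the
resulting \cite[Lemma~3]{Daunas} fails in Example~1. The solution to the
ancillary problem, \cite[Lemma~2]{Daunas}, is correct and is contained in the
next corollary.

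\begin{corollary}\label{CorRestricted}
Under \eqref{EqHyp} alone, $\bar P$ is the unique minimizer of $\J$ among the
measures $P\in\Dom$ with $P(\supp Q)=1$. In particular, it is the unique
minimizer among the measures equivalent to $Q$.
\end{corollary}
\begin{IEEEproof}
For such measures, $w>0$ holds $P$-almost surely. Hence, \eqref{EqGap} is
positive unless $P=\bar P$.
\end{IEEEproof}

The reference measures for which the printed statement needs no correction can
also be identified. Let
\begin{equation}
\rho\triangleq\inf_{\theta\in\M}\Lz(\theta)
\qquad\text{and}\qquad
\rho_Q\triangleq\inf_{\theta\in\supp Q}\Lz(\theta).
\end{equation}

\begin{corollary}\label{CorVerbatim}
If $\rho_Q=\rho$, and in particular if $\supp Q=\M$, then \eqref{EqHyp} implies
that $\bar P$ is the unique solution to \eqref{EqProblem}. If $\rho_Q>\rho$,
this implication fails for some $\lambda>0$.
\end{corollary}
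\begin{IEEEproof}
Under \eqref{EqHyp}, it holds that $\beta\geq-\rho_Q$, and \eqref{EqCond} is
equivalent to $\beta\geq-\rho$. This proves the first claim. For the second,
take $\beta\in(-\rho_Q,-\rho)$ and
$\lambda=\big(\int(\beta+\Lz)^{-1}\dd Q\big)^{-1}$. The integrand is positive
and bounded on $\supp Q$, so $\lambda\in(0,\infty)$. Then, \eqref{EqHyp} holds
and \eqref{EqCond} fails.
\end{IEEEproof}

\section{The Normalization Function}\label{SecNorm}
Lemma~\ref{LemIdentity} does not require $P_\beta$ to have mass one. For this
reason, it also solves \eqref{EqProblem} when \eqref{EqHyp} or \eqref{EqCond}
fails. With the conventions $1/0=\infty$ and $1/\infty=0$, define
\begin{equation}
m(t)\triangleq\int\frac{\lambda}{t+\Lz}\,\dd Q \quad (t\geq-\rho),
\qquad
\lambda_{\mathrm c}\triangleq
\Big(\int\frac{1}{\Lz-\rho}\,\dd Q\Big)^{-1}\in[0,\infty),
\end{equation}
so that $m(-\rho)=\lambda/\lambda_{\mathrm c}$. In \cite{Daunas}, the
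normalization function maps $\lambda$ to the number $\beta$ in \eqref{EqHyp}.
For the problem \eqref{EqProblem}, that number must be replaced by
\begin{equation}\label{EqBetaStar}
\beta^\star\triangleq\min\{t\geq-\rho: m(t)\leq1\}.
\end{equation}

\begin{theorem}\label{ThAll}
The minimum in \eqref{EqBetaStar} exists, and the infimum of $\J$ over $\Dom$
is $c(\beta^\star)$.
\begin{itemize}
\item[$(a)$] If $\lambda\geq\lambda_{\mathrm c}$, then $m(\beta^\star)=1$, and
$P_{\beta^\star}$ is the unique solution to \eqref{EqProblem}.
\item[$(b)$] If $\lambda<\lambda_{\mathrm c}$, then $\beta^\star=-\rho$ and
$Q(\Tz)=0$. The solutions to \eqref{EqProblem} are exactly the measures
\begin{equation}\label{EqSingular}
P_{\beta^\star}+\Big(1-\frac{\lambda}{\lambda_{\mathrm c}}\Big)S,
\end{equation}
where $S$ is a probability measure with $S(\Tz)=1$. In particular, there is no
solution if $\Tz$ is empty.
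\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppAll}.
\end{IEEEproof}

Thus, the reference measure confines the solution exactly when $\lambda$ is at
least the harmonic mean, under $Q$, of the excess risk $\Lz-\rho$. The form of
\eqref{EqSingular}, a reciprocal density with the leftover mass on the best
points, is the one found for the constrained problems in
\cite{Filippi,Honda,Garivier}.

\section{Final Remarks}\label{SecFinal}
Up to a constant, the Type-II objective is the integral of a nonnegative
function against the weight $\beta+\Lz$. This fact proves
\cite[Theorem~1]{Daunas} whenever the weight is nonnegative on all models, and
refutes it otherwise. The formula \eqref{EqDensity} therefore remains valid
for fully supported references, such as the one in the numerical study of
\cite{Daunas}. The general claim that training data cannot move the solution
outside the support of the reference does not hold. Below the threshold
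$\lambda_{\mathrm c}$, every solution gives probability
$1-\lambda/\lambda_{\mathrm c}$ to the set of empirical risk minimizers, to
which the reference measure gives none.

\appendices

\section{Proof of Theorem~\ref{ThAll}}\label{AppAll}
For $t>-\rho$, it holds that $m(t)\leq\lambda/(t+\rho)$. Hence, on
$(-\rho,\infty)$, the function $m$ is finite, strictly decreasing, continuous
by dominated convergence, and tends to zero at infinity. By monotone
convergence, $m(t)$ increases to $\lambda/\lambda_{\mathrm c}$ as $t$ decreases
to $-\rho$. It follows that $\beta^\star$ exists, that $m(\beta^\star)=1$ in
case $(a)$, and that $\beta^\star=-\rho$ in case $(b)$.

Let $w=\beta^\star+\Lz\geq0$. Since $m(\beta^\star)\leq1$, the set $\{w=0\}$ is
$Q$-null and Lemma~\ref{LemIdentity} applies. Therefore,
$\J(P)\geq c(\beta^\star)$ for all $P\in\Dom$, with equality if and only if the
restriction of $P$ to $\{w>0\}$ is $P_{\beta^\star}$. In case $(a)$, this means
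that $P=P_{\beta^\star}$. In case $(b)$, the set $\{w=0\}$ is $\Tz$ and
$P_{\beta^\star}$ has mass $\lambda/\lambda_{\mathrm c}$, so it means that $P$
has the form \eqref{EqSingular}. All these measures lie in $\Dom$, because
$Q\ll P_{\beta^\star}$.

It remains to show that, in case $(b)$, the infimum is $c(\beta^\star)$ even if
$\Tz$ is empty. Given $\theta\in\M$, let
$P=P_{\beta^\star}+(1-\lambda/\lambda_{\mathrm c})\delta_\theta$. The density
$\frac{\dd P_{\beta^\star}}{\dd P}$ equals one away from $\theta$ and lies in
$[0,1]$ at $\theta$. Since $\varphi\leq1$ on $[0,1]$, the identity
\eqref{EqIdentity} gives $\J(P)\leq c(\beta^\star)+\Lz(\theta)-\rho$. Taking
the infimum over $\theta$ proves the claim. \hfill$\blacksquare$

\section{Examples}\label{AppExamples}

\subsection{Example 1: A Counterexample to the Printed Theorem}
Let $\M=\{0,1,2\}$, $\mathcal X=\mathcal Y=\mathbb R$, $f(\theta,x)=\theta x$,
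$\ell(y',y)=|y'-y|$, and $z=((1,0))$, so that $\Lz(\theta)=\theta$. Write
measures as vectors of masses, and let $Q=(0,\frac12,\frac12)$ and
$\lambda=\frac34$. The risk is not constant on $\supp Q$, so it is separable in
the sense of \cite{Daunas}. The number $\beta=-\frac12$ satisfies
\eqref{EqHyp}, with $\bar P=(0,\frac34,\frac14)$, and violates \eqref{EqCond}
at $\theta=0$. The measure $P=(\frac7{16},\frac6{16},\frac3{16})$ belongs to
$\Dom$, and direct evaluation gives
\begin{equation}
\J(P)=\frac34+\frac38\log\frac{32}{9}\approx1.226,
\qquad
\J(\bar P)=\frac54+\frac38\log\frac43\approx1.358 .
\end{equation}
The difference is $\frac38\log\frac83-\frac12$, which is negative because
$\frac83<e$. Hence, $\bar P$ is not a solution. Here,
$\lambda_{\mathrm c}=\frac43$, and Theorem~\ref{ThAll} shows that $P$ is the
unique solution.

\subsection{Example 2: Singular Mass Inside the Support}
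As in \cite[Example~1]{Daunas}, let $\M=[0,\infty)$ and
$\Lz(\theta)=\theta^2$, and let $Q$ have Lebesgue density
$4\theta^2e^{-2\theta}$. Then, $\rho=0$, $\Tz=\{0\}$, and
$\lambda_{\mathrm c}=\frac12$. For $\lambda<\frac12$, no $\beta$ satisfies
\eqref{EqHyp}. By Theorem~\ref{ThAll}, the problem still has a unique solution.
It is the sum of the measure with Lebesgue density $4\lambda e^{-2\theta}$ and
the atom $(1-2\lambda)\delta_0$.

\end{document}
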